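\documentclass[preprint]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\vgam}{\boldsymbol{\gamma}}
\newcommand{\vdel}{\boldsymbol{\delta}}
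\newcommand{\vth}{\boldsymbol{\theta}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{frontmatter}

\title{Adaptive-Integral Force and Motion Control of Flexible Manipulators:\\
a Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of de Cos and Acosta (arXiv:2309.10199) asserts that their
adaptive-integral controller drives the force and pose errors of a flexible
manipulator to zero from any initial condition. We show that the assertion on
the pose is false as stated, and we give a short proof of a corrected theorem
for the same kinematic model and controller. We assume bounded kinematics, a
position Jacobian of uniformly full rank, and contact-stiffness estimates
projected onto positive intervals, which need not contain the true stiffnesses.
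One dissipation inequality then gives boundedness of the errors, the position
reference and the estimates, and convergence to zero of the force error and the
integral state. The pose error also converges to zero if the \emph{estimated}
task Jacobian keeps uniformly full rank. This further hypothesis cannot be
dropped: in an explicit example the true Jacobians have full rank everywhere and
the initial estimates are exact, yet the pose error stays away from zero.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A flexible manipulator tolerates contact well, but its end-effector pose and
contact force depend on stiffnesses that are seldom known. De Cos and Acosta
\cite{dCA} address this with a single adaptive controller for pose and force.
Their Theorem~1 assumes that the true Jacobians have full rank. It concludes
that the errors, the position reference and the estimates are bounded, and that
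the zero error is globally asymptotically stable. Its proof assembles the
closed-loop block matrix, differentiates a Lyapunov function, and applies
LaSalle's principle, with a determinant computation and two separate cases. We
know of no other proof. All references to \cite{dCA} are to the version of
September 2023.

Three lines of earlier work are relevant: i) inverse kinematics for flexible
arms, with static deflections included in the Jacobian \cite{SV} and with
adaptation of the link stiffness \cite{RAL}; ii) adaptive force control against
an unknown compliance \cite{RW}; and iii) adaptive Jacobian control
\cite{CLS,Wang}. In the third line, nonsingularity of the estimated Jacobian is
assumed, or is enforced by projection \cite[Theorem~2 and Remark~4]{Wang}.
Henshaw \cite[Remark~1]{Hen} explains, by an argument with frozen configuration
and error, how adaptation can drive a transpose-Jacobian regulator to a singular
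estimate before the error has vanished. The theorem of \cite{dCA} has no
hypothesis that excludes this behaviour, and we show that it does occur.

\emph{We therefore do not prove Theorem~1 of \cite{dCA} as printed, because it
is false.} We prove all its conclusions except convergence of the pose error
with no added rank hypothesis, and we prove that last conclusion under a rank
hypothesis which is shown to be needed. Our contributions are the following.
\begin{itemize}
\item[C1.] A short proof of the corrected theorem (Theorem~\ref{th:main}). If
the kinematics are bounded, the position Jacobian has uniformly full rank and
the stiffness estimates are projected onto positive intervals, we obtain
boundedness, stability jointly with the estimates, and force regulation. If the
estimated task Jacobian also has uniformly full rank, the pose error tends to
zero. The proof uses no block matrix, determinant, invariance principle or case
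distinction. Unlike the proof in \cite{dCA}, it does not need the true contact
stiffnesses to lie in the projection intervals.

\item[C2.] Under the same standing assumptions, a proof that the added rank
hypothesis is necessary and sufficient on compact regions
(Corollary~\ref{cor:sharp}), and two conditions for convergence that do not
refer to the future values of the estimate (Corollary~\ref{cor:design}).

\item[C3.] A counterexample to the printed theorem, with exact initial estimates
and true Jacobians of full rank at every configuration
(Proposition~\ref{prop:counter}).
\end{itemize}

Our Lyapunov function is that of \cite{dCA} with its force part reweighted.
Weighting by an unknown gain of known sign is a standard device in adaptive
control \cite{IS}. The final convergence step is Tao's lemma \cite{Tao}; see
also \cite{FW}. We include its one-line proof.

Section~2 recalls the model. Section~3 contains the controller, the corrected
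theorem and its proof. Section~4 gives the counterexample, and Section~5
concludes.

\medskip
\noindent\textbf{Notation:} Vectors are bold, $|\cdot|$ is the Euclidean norm,
and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. A hat
marks an estimate, $\col(\cdot)$ stacks its arguments, and $L^2$ means
$L^2(0,\infty)$. The indices $i=1,2$ denote the normal and tangential contact
directions, written $\top$ and $\perp$ in \cite{dCA}.

\section{Background and framework}

The configuration is $\vth=\col(\vgam,\vdel)$, with actuated coordinates
$\vgam\in\R^N$ and deflections $\vdel\in\R^M$. The end-effector pose is
$\vq(\vth)=\col(\vp,\boldsymbol{\alpha})\in\R^S$, where $\vp\in\R^{S_p}$ is the
position and $\boldsymbol{\alpha}$ the orientation. Thus
\[
\dot\vq=J\dot\vth=J_\gamma\dot\vgam+J_\delta\dot\vdel .
\]
The first $S_p$ rows of $J_\gamma$ and $J_\delta$ are denoted by $J_{p,\gamma}$
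and $J_{p,\delta}$. The control input is $\dot\vgam$.

\subsection{Force and motion modeling}

Let $\mathbf{n}$ be the constant unit normal of the contact surface, and put
$\N_1=\mathbf{n}\mathbf{n}^\top$ and $\N_2=I-\N_1$. The contact stiffness is
$K_e=k_1\N_1+k_2\N_2$, with unknown constants $k_1,k_2>0$. In the model of
\cite{dCA}, the contact force $\vf$ and the deflections obey
\begin{equation}\label{eq:model}
\dot\vf=K_eJ_{p,\gamma}\dot\vgam,\qquad
\dot\vdel=-\Theta^\top J_{fg}\dot\vgam,
\end{equation}
where
\begin{equation}\label{eq:Jfg}
\Theta^\top=K^{-1}\begin{pmatrix}k_1I_M&k_2I_M&I_M\end{pmatrix},\qquad
J_{fg}=\frac{\partial}{\partial\vgam}
\begin{pmatrix}
J_{p,\delta}^\top\N_1(\vp-\vp_s)\\
J_{p,\delta}^\top\N_2(\vp-\vp_s)\\
-\mathbf{g}_\delta
\end{pmatrix}.
\end{equation}
Here $K$ is the unknown stiffness of the flexible joints, $\vp_s$ is the
undeformed contact point, and $\mathbf{g}_\delta$ is the torque that gravity
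exerts on the flexible joints. The matrices $J$ and $J_{fg}$ are continuous
functions of $\vth$. The particular form \eqref{eq:Jfg} is used only in
Section~4.

Put $\hat K_e=\hat k_1\N_1+\hat k_2\N_2$ and $\tilde\Theta=\Theta-\hat\Theta$.
The true and estimated task Jacobians are
\[
J_T=J_\gamma-J_\delta\Theta^\top J_{fg},\qquad
\hat J_T=J_\gamma-J_\delta\hat\Theta^\top J_{fg}
=J_T+J_\delta\tilde\Theta^\top J_{fg}.
\]
For a pose reference $\vq_r=\col(\vp_r,\boldsymbol{\alpha}_r)$ and a constant
force reference $\vf_r$, the errors $\ve=\vq_r-\vq$ and $\veta=\vf_r-\vf$
satisfy
\begin{equation}\label{eq:error}
\dot\ve=\dot\vq_r-\hat J_T\dot\vgam+J_\delta\tilde\Theta^\top J_{fg}\dot\vgam,
\qquad
\dot\veta=-K_eJ_{p,\gamma}\dot\vgam .
\end{equation}

\section{Unified control strategy}

Let $\vxi\in\R^S$ be the integral state, and write $\vx=\col(\vxi,\ve,\veta)$.
In terms of the three joint-space vectors
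\[
\va=\hat J_T^\top K_P\ve,\qquad
\vb=J_{p,\gamma}^\top\hat K_e\veta,\qquad
\vc=\hat J_T^\top K_I\vxi,
\]
the controller of \cite{dCA} is
\begin{subequations}\label{eq:control}
\begin{align}
\dot\vxi&=-K_\xi\vxi+K_I\hat J_TK_\gamma(\va+\vb),\label{eq:xi}\\
\dot\vgam&=K_\gamma(\va+\vc)+K_\eta\vb,\label{eq:gamma}\\
\dot\vq_r&=\hat J_T(K_\gamma+K_\eta)\vb-\sigma(|\veta|)K_P\ve,\label{eq:qr}
\end{align}
\end{subequations}
and its update laws are
\begin{subequations}\label{eq:update}
\begin{align}
\dot{\hat\Theta}&=\Gamma_\Theta J_{fg}\dot\vgam\,\ve^\top K_PJ_\delta,
\label{eq:Theta}\\
\dot{\hat k}_i&=\Proj\big(\varpi_i,\rho_i(\hat k_i)\big),\qquad
\varpi_i=-\Gamma_i\,\veta^\top\N_iJ_{p,\gamma}\dot\vgam .\label{eq:k}
\end{align}
\end{subequations}
All gain matrices are constant, symmetric and positive definite, and
$\Gamma_i>0$. We allow any continuous function $\sigma\ge0$. This includes the
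choice made in \cite{dCA}, where $\sigma$ is positive definite and $\sigma(0)=0$.
The operator $\Proj$ is the usual continuous projection \cite{PP,KKK}:
\[
\Proj\big(\varpi,\rho(\hat k)\big)=
\begin{cases}
\big(1-\rho(\hat k)\big)\varpi
 &\text{if }\rho(\hat k)>0\text{ and }\rho'(\hat k)\varpi>0,\\
\varpi&\text{otherwise.}
\end{cases}
\]

\begin{rem}
In \cite{dCA}, equation \eqref{eq:qr} has $\dot\vp_r$ on the left and an
undefined gain $K_{\gamma\eta}$ on the right. The dimensions and the closed-loop
matrix displayed there require $\dot\vq_r$ and $K_{\gamma\eta}=K_\gamma+K_\eta$.
Our counterexample does not depend on this reading, because the right-hand side
vanishes along it in any case.
\end{rem}

We make two standing assumptions.
\begin{itemize}
\item[A1.] Along the motion, $\vp$, $J$ and $J_{fg}$ are bounded, and
$J_{p,\gamma}J_{p,\gamma}^\top\ge\mu I$ for some $\mu>0$.
\item[A2.] Each $\rho_i$ is convex and $C^1$, with
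$\{\rho_i\le1\}\subset(\epsilon,\infty)$ for some $\epsilon>0$. Moreover
$\rho_i(\hat k_i(0))\le1$, and $\rho_i(\kappa_i)\le0$ for some number
$\kappa_i$, which we now fix.
\end{itemize}

\begin{rem}
These assumptions spell out what the proof in \cite{dCA} uses. Suppose that
$\vp$, $J$ and $J_{fg}$ are periodic in $\vth$, as they are for a planar
revolute arm. Then they are bounded, and by compactness A1 says only that
$\rank J_{p,\gamma}=S_p$ on the closure of the set of configurations visited.
The closure is needed in \cite{dCA} too, since the rank condition is applied
there on the limit set. The projection inequality used in \cite{dCA} requires
$\rho_i(k_i)\le0$, that is, A2 with $\kappa_i=k_i$. We allow $\kappa_i\ne k_i$.
\end{rem}

Under A2 the projection has the standard properties
\begin{equation}\label{eq:proj}
\hat k_i>\epsilon,\qquad |\dot{\hat k}_i|\le|\varpi_i|,\qquad
(\hat k_i-\kappa_i)\dot{\hat k}_i\le(\hat k_i-\kappa_i)\varpi_i .
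\end{equation}
Indeed, $\rho_i(\hat k_i)$ cannot increase while it is at least $1$. So it stays
at most $1$, which gives the first two properties. When the projection is
active, convexity gives
$\rho_i'(\hat k_i)(\hat k_i-\kappa_i)\ge\rho_i(\hat k_i)-\rho_i(\kappa_i)>0$.
Then $\hat k_i-\kappa_i$ has the sign of $\varpi_i$, which gives the third.

\subsection{Main stability result}

Let the vector $\vz$ collect $\vx$, the entries of $\tilde\Theta$, and the two
numbers $\hat k_i-\kappa_i$. As in the Lyapunov argument of \cite{dCA},
stability refers to the errors and the estimates jointly, that is, to $\vz$.

\begin{thm}[Force and pose regulation]\label{th:main}
Take any constant $\vf_r$ and any maximal solution of
\eqref{eq:model}--\eqref{eq:update} for which A1 and A2 hold.
\begin{itemize}
\item[(i)] The solution exists for all $t\ge0$, and $\vx$, $\vp_r$,
$\hat\Theta$, $\hat k_1$, $\hat k_2$ are bounded. Moreover
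$|\vz(t)|\le C|\vz(0)|$, where $C$ depends only on the gains and on the ratios
$\kappa_i/k_i$.
\item[(ii)] $\veta(t)\to\zero$ and $\vxi(t)\to\zero$ as $t\to\infty$.
\item[(iii)] If, in addition, there is $\nu>0$ such that
\begin{equation}\label{eq:rank}
\hat J_T\hat J_T^\top+\sigma(|\veta|)I\ge\nu I\qquad\text{for all large }t,
\end{equation}
then $\vx(t)\to\zero$. In particular, this holds if $\hat J_T$ has uniformly
full row rank.
\end{itemize}
\end{thm}

\begin{proof}
Put $V=\frac12|\vxi|^2+V_e+V_\eta$, where
\[
V_e=\tfrac12\ve^\top K_P\ve
+\tfrac12\Tr\big(\tilde\Theta^\top\Gamma_\Theta^{-1}\tilde\Theta\big),
\qquad
V_\eta=\frac12\sum_{i=1}^2\Big(\frac{\kappa_i}{k_i}|\N_i\veta|^2
+\frac{(\hat k_i-\kappa_i)^2}{\Gamma_i}\Big).
\]
This is a positive definite quadratic form in $\vz$ with constant coefficients.
By \eqref{eq:Theta}, the trace term has derivative
$-\ve^\top K_PJ_\delta\tilde\Theta^\top J_{fg}\dot\vgam$, which cancels the
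uncertain term coming from \eqref{eq:error}. Since $\N_iK_e=k_i\N_i$, the
derivative of $|\N_i\veta|^2/(2k_i)$ is $\varpi_i/\Gamma_i$. Hence
\eqref{eq:xi}, \eqref{eq:qr} and \eqref{eq:proj} give
\begin{align*}
\vxi^\top\dot\vxi&=-\vxi^\top K_\xi\vxi+(\va+\vb)^\top K_\gamma\vc,\\
\dot V_e&=-\sigma|K_P\ve|^2+\va^\top(K_\gamma+K_\eta)\vb-\va^\top\dot\vgam,\\
\dot V_\eta&\le\textstyle\sum_i\hat k_i\varpi_i/\Gamma_i=-\vb^\top\dot\vgam .
\end{align*}
Add these and substitute \eqref{eq:gamma}. All cross terms cancel, leaving
\begin{equation}\label{eq:diss}
\dot V\le-\vxi^\top K_\xi\vxi-\va^\top K_\gamma\va-\vb^\top K_\eta\vb
-\sigma|K_P\ve|^2 .
\end{equation}
Thus $V(t)\le V(0)$, which gives $|\vz(t)|\le C|\vz(0)|$. By A1, $\vp_r$ and all
right-hand sides in \eqref{eq:model} and \eqref{eq:error}--\eqref{eq:update} are
then bounded. So the solution exists for all $t\ge0$ and $\dot\vx$ is bounded.
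This proves (i).

Integrating \eqref{eq:diss} shows that $\vxi$, $\va$, $\vb$ and
$\sqrt{\sigma}\,K_P\ve$ belong to $L^2$. By A1 and \eqref{eq:proj} we have
$|\vb|^2\ge\mu\epsilon^2|\veta|^2$, so $\veta\in L^2$. Under \eqref{eq:rank} we
have $|\va|^2+\sigma|K_P\ve|^2\ge\nu|K_P\ve|^2$ for large $t$, so $\ve\in L^2$.
Finally, any $\vy\in L^2$ with bounded derivative tends to zero: the derivative
$3|\vy|\,\vy^\top\dot\vy$ of $|\vy|^3$ is integrable, so $|\vy|$ has a limit,
and this limit must be $0$. This proves (ii) and (iii).
\end{proof}

When $\sigma(0)=0$, the rank hypothesis on $\hat J_T$ is sharp in the following
sense.

\begin{cor}[Sharpness]\label{cor:sharp}
Assume A2 and $\sigma(0)=0$. Let $\mathcal{C}$ be a compact set of pairs
$(\vth,\hat\Theta)$ on which $\rank J_{p,\gamma}=S_p$. Then $\vx\to\zero$ for
every solution whose pair $(\vth,\hat\Theta)$ remains in $\mathcal{C}$ if and
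only if $\rank\hat J_T=S$ throughout $\mathcal{C}$.
\end{cor}

\begin{proof}
If the rank is $S$ throughout, compactness gives A1 and \eqref{eq:rank}.
Otherwise $\hat J_T^\top\vw=\zero$ for some $\vw\ne\zero$ at some point of
$\mathcal{C}$. Start at that point with $\vxi=\zero$, $\veta=\zero$ and
$\ve=K_P^{-1}\vw$. Then $\va=\vb=\vc=\zero$ and $\sigma=0$, so the state is an
equilibrium with $\ve\ne\zero$.
\end{proof}

Condition \eqref{eq:rank} involves the future values of $\hat\Theta$, but it can
be secured by design.

\begin{cor}[Design conditions]\label{cor:design}
Under A1 and A2, each of the following implies $\vx\to\zero$.
\begin{itemize}
\item[(a)] $\sigma(0)>0$.
\item[(b)] Along the motion $J_TJ_T^\top\ge m^2I$ and
$\|J_\delta\|\,\|J_{fg}\|\le L$, where the constants $m,L>0$ satisfy
$2L^2\|\Gamma_\Theta\|\,V(0)<m^2$.
\end{itemize}
\end{cor}

\begin{proof}
In case (a), Theorem~\ref{th:main}(ii) gives $\sigma(|\veta|)\to\sigma(0)>0$,
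and \eqref{eq:rank} follows. In case (b), $V(t)\le V(0)$ gives
$\|\tilde\Theta\|_F^2\le2\|\Gamma_\Theta\|V(0)$. Since
$\hat J_T=J_T+J_\delta\tilde\Theta^\top J_{fg}$, the least singular value of
$\hat J_T^\top$ is at least $m-L\sqrt{2\|\Gamma_\Theta\|V(0)}>0$.
\end{proof}

\begin{rem}
Case (a) recovers every conclusion of \cite[Theorem~1]{dCA} under A1 and A2
alone, at the price of changing the controller. The pose reference then moves
towards the actual pose even when the force error is zero. Case (b) keeps the
original controller. For $\Gamma_\Theta=gI$ we have
$2\|\Gamma_\Theta\|V(0)=\|\tilde\Theta(0)\|_F^2+O(g)$ as $g\to0$. So if $m$ and
$L$ are valid throughout the region of operation and
$L\|\tilde\Theta(0)\|_F<m$, any given initial error $\vx(0)$ is covered by a
small enough $g$.
\end{rem}

\section{Counterexample to the original statement}

The hypotheses of \cite[Theorem~1]{dCA} are $\rank J=S$ (the matrix $J$ is
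written $J_q$ there), $\rank J_{p,\gamma}=S_p$, $N\ge S$ and $N\ge S_p$,
together with the conditions on the projection and on $\sigma$. The gap in the
proof is in the case $\veta=\zero$. There, $\hat J_T^\top K_P\ve=\zero$ is
rewritten as $J^\top K_P\ve=J_{\hat\Theta}^\perp\varrho$ for an injective matrix
$J_{\hat\Theta}^\perp$ and some vector $\varrho$, and it is inferred that both
sides vanish. Injectivity gives this only if $\varrho=\zero$, which has not been
shown.

In fact singular estimates exist at every configuration where $J_\delta\ne0$ and
$\rank J_{fg}=N$. Choose $\vw$ with $\vv=J_\delta^\top\vw\ne\zero$ and $\vy$
with $J_{fg}^\top\vy=J_\gamma^\top\vw$. Then $\hat\Theta=\vy\vv^\top/|\vv|^2$
gives $\hat J_T^\top\vw=\zero$, and hence a spurious equilibrium as in
Corollary~\ref{cor:sharp}. The next result shows that starting from the true
parameters does not avoid the problem.

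\begin{prop}\label{prop:counter}
There is a manipulator with $N=S=3$, $S_p=2$ and $M=1$ that has the following
properties. The matrices $J$, $J_\gamma$, $J_T$ and $J_{p,\gamma}$ have full row
rank at every configuration. With unit gains, any $\sigma$ with $\sigma(0)=0$,
and exact initial estimates, the closed loop has a solution that satisfies A1
and A2 and has $|\ve(t)|>3-\pi/3$ for all $t\ge0$.
\end{prop}

\begin{proof}
Two sliders place the contact point at $\vp=\col(\gamma_1,\gamma_2)$ in a
vertical plane. At that point a motor $\gamma_3$ turns a pendulum through a
torsional spring of stiffness $K>1$. The orientation is the pendulum angle
$\alpha=\gamma_3+\delta$, measured from the downward vertical. Choose units in
which $\mathbf{g}_\delta=-\sin\alpha$. Then $J_{p,\delta}=0$, and by
\eqref{eq:Jfg}
\[
J_\gamma=I_3,\quad J_\delta=\col(0,0,1),\quad
J_{fg}=\diag(0,0,\cos\alpha),\quad \Theta=K^{-1}\col(k_1,k_2,1).
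\]
Writing $\vartheta$ for the third entry of $\hat\Theta$, we obtain
\[
J_T=\diag(1,1,1-K^{-1}\cos\alpha),\qquad
\hat J_T=\diag(1,1,h),\qquad h=1-\vartheta\cos\alpha .
\]
The rank claims follow.

Choose $\rho_i$ as in A2 with $\kappa_i=k_i$. Start in contact, with
$\vxi=\zero$, $\veta=\zero$, $\vp_r=\vp$, $\gamma_3=\delta=0$, $\alpha_r=3$,
$\hat\Theta=\Theta$ and $\hat k_i=k_i$. The closed loop has a solution on which
$\veta=\zero$ and $\xi_1=\xi_2=0$, the quantities $\vp$, $\vq_r$, $\hat k_i$ and
the first two entries of $\hat\Theta$ are constant, and
\begin{align*}
\dot\gamma_3&=h\,(3-\alpha+\xi_3), &
\dot\xi_3&=-\xi_3+h^2(3-\alpha),\\
\dot\alpha&=(1-K^{-1}\cos\alpha)\,\dot\gamma_3, &
\dot\vartheta&=(3-\alpha)\cos\alpha\;\dot\gamma_3 .
\end{align*}
It satisfies A1, so it exists for all $t\ge0$ by Theorem~\ref{th:main}(i).

The equations for $\alpha$ and $\vartheta$ show that $\vartheta-F(\alpha)$ has
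zero derivative, where
\[
F(\alpha)=\frac1K+\int_0^\alpha\frac{(3-s)\cos s}{1-K^{-1}\cos s}\,ds .
\]
This difference vanishes at $t=0$. Hence $h=H(\alpha)$ for all $t$, where
$H(\alpha)=1-F(\alpha)\cos\alpha$. Now $H(0)=1-1/K>0$, whereas
\[
F(\pi/3)>\int_0^{\pi/3}(3-s)\cos s\,ds
=\frac{\sqrt3}{2}\Big(3-\frac\pi3\Big)+\frac12>2
\]
gives $H(\pi/3)<0$. So $H(\alpha_*)=0$ for some $\alpha_*\in(0,\pi/3)$.

Along our solution, $\alpha$ satisfies the scalar equation
$\dot\alpha=r(t)H(\alpha)$, where $H$ is smooth and
$r(t)=(1-K^{-1}\cos\alpha(t))(3-\alpha(t)+\xi_3(t))$ is continuous. The constant
$\alpha_*$ solves the same equation. Since $\alpha(0)=0$, uniqueness gives
$\alpha(t)<\alpha_*<\pi/3$ for all $t\ge0$. Therefore
$|\ve(t)|=3-\alpha(t)>3-\pi/3$.
\end{proof}

\begin{rem}
The spring may be arbitrarily stiff, so the failure is not caused by large
deflections. Nor is it caused by the sliders, which never move. They can be
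replaced by two revolute links driven in absolute angles and placed at a regular
configuration. The solution is unchanged, and the true Jacobians have full rank
along it. The example is an exact instance, for this controller, of the collapse
of the estimate described in \cite[Remark~1]{Hen}.
\end{rem}

\section{Conclusions}

For the controller of \cite{dCA}, the single inequality \eqref{eq:diss} yields
boundedness, joint stability and force regulation under A1 and A2. No bounds on
the true contact stiffnesses need to be known. The same inequality yields pose
regulation when the estimated task Jacobian keeps uniformly full rank, or when
the controller is changed so that $\sigma(0)>0$. Full rank of the true Jacobians
does not suffice for pose regulation with the original controller, even from
exact initial estimates. These results concern the kinematic model
\eqref{eq:model} and do not call into question the experiments reported in
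\cite{dCA}.

\begin{thebibliography}{99}

\bibitem{dCA}
C.~R. de Cos, J.~\'A. Acosta, Unified force and motion adaptive-integral control
of flexible robot manipulators, arXiv:2309.10199 (2023).

\bibitem{SV}
B. Siciliano, L. Villani, An inverse kinematics algorithm for interaction
control of a flexible arm with a compliant surface, Control Eng. Pract. 9 (2001)
191--198.

\bibitem{RAL}
C.~R. de Cos, J.~\'A. Acosta, A. Ollero, Adaptive integral inverse kinematics
control for lightweight compliant manipulators, IEEE Robot. Autom. Lett. 5
(2020), doi:10.1109/LRA.2020.2977261.

\bibitem{RW}
J. Roy, L.~L. Whitcomb, Adaptive force control of position/velocity controlled
robots: theory and experiment, IEEE Trans. Robot. Autom. 18 (2002) 121--137.

\bibitem{CLS}
C.~C. Cheah, C. Liu, J.-J.~E. Slotine, Adaptive tracking control for robots with
unknown kinematic and dynamic properties, Int. J. Robot. Res. 25 (2006)
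283--296.

\bibitem{Wang}
H. Wang, Adaptive control of robot manipulators with uncertain kinematics and
dynamics, arXiv:1403.5204 (2014).

\bibitem{Hen}
C.~G. Henshaw, Force/torque-based kinematic adaptation for robotic manipulation
tasks, arXiv:2608.21592 (2026).

\bibitem{IS}
P.~A. Ioannou, J. Sun, Robust Adaptive Control, Prentice Hall, 1996.

\bibitem{Tao}
G. Tao, A simple alternative to the Barb\u{a}lat lemma, IEEE Trans. Autom.
Control 42 (1997) 698.

\bibitem{FW}
B. Farkas, S.-A. Wegner, Variations on Barb\u{a}lat's lemma, arXiv:1411.1611
(2014).

\bibitem{PP}
J.-B. Pomet, L. Praly, Adaptive nonlinear regulation: estimation from the
Lyapunov equation, IEEE Trans. Autom. Control 37 (1992) 729--740.

\bibitem{KKK}
M. Krsti\'c, I. Kanellakopoulos, P. Kokotovi\'c, Nonlinear and Adaptive Control
Design, Wiley, 1995.

\end{thebibliography}

\end{document}
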